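# A Short Proof of the Bounding Theorem for Stochastic Compartmental Spreading Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Watkins, Nowzari, Preciado and Pappas on Markovian compartmental spreading processes over finite graphs. The theorem states that a closed system of differential equations bounds every compartment membership probability from above and below, and that the bounds stay in $[0,1]$. We prove it for the whole model class, after correcting misprinted indices that make the printed statement false. Earlier arguments rest on a comparison theorem for systems of differential inequalities. We instead check that the bounds survive a single jump of the process, and then integrate a scalar linear inequality. The same argument gives the authors' tighter bounds when the two indicators in each interaction term have non-positive covariance.

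## I. Introduction

### A. Motivation, Background, and Contributions

In a spreading process on a network, the probability that a node occupies a given compartment does not obey a closed equation, because its derivative involves pairs of nodes. Watkins, Nowzari, Preciado and Pappas [1] replace each pair probability by a Fréchet bound. This produces a closed system for lower and upper estimates $\ell$ and $u$ of the vector $p$ of true probabilities. Their main result [1, Theorem 1] is that
$$0\le \ell(t)\le p(t)\le u(t)\le 1$$
for all time, whatever the correlations between nodes. Our purpose is to prove this with as little machinery as possible.

*Literature Review:* The proof in [1] uses a multivariate comparison lemma for the two inner inequalities, and boundary arguments for the two outer ones. That lemma needs a stronger hypothesis than the one stated (see the Appendix). Watkins, Nowzari and Pappas [2] later treat a refined system for the $SEIV$ model, again through a comparison lemma, and their bounds are applied to robot networks in [3]. Simon and Kiss [4] obtain related bounds for $SIS$, and Hall and Siebert [5] for $SIR$ and $SEIR$. Both papers appeal to the comparison theory of Müller [6] and Kamke [7]. That theory also yields the simplest earlier route to the general theorem that we know of, which we outline in Section II-B.

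The devices used below are classical. Adding the total jump rate to both sides of an evolution equation is the idea of uniformization [8]. The same idea shows that $\dot w=J(w)-w$ preserves a closed convex set that a Lipschitz map $J$ sends into itself [9, Ch. I]. Truncating a vector field, and showing afterwards that the truncation is inactive, is standard in the method of lower and upper solutions [10].

*Statement of Contributions:* We observe that, after uniformization, each term of the system of [1] is a bound on the probability of one explicit event (Lemma 1). All four inequalities then follow together from an integrating factor (Theorem 1). No comparison theorem is cited or reproved. The only result used about differential equations is existence and uniqueness, which is already needed to define $\ell$ and $u$. The proof also allows the initial probabilities to be known only up to intervals. Under a sign condition on covariances, it gives the refinement [1, Theorem 3] as well (Theorem 2).

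### B. Preliminaries

*Dynamical systems:* Inequalities between vectors are read coordinatewise, and $y^+=\max\{0,y\}$. To *clip* $y$ to $[a,b]$ is to replace it by $\min\{\max\{y,a\},b\}$. This expression is $1$-Lipschitz in $y$ and continuous in $(y,a,b)$.

We use the Picard–Lindelöf theorem in the following form. If $f(t,z)$ is continuous, and globally Lipschitz in $z$ uniformly in $t$, then $\dot z=f(t,z)$ has exactly one solution on $[t_0,\infty)$ for each initial value. Uniqueness needs only a local Lipschitz condition.

*Probability:* Any events $E,F$ satisfy the Fréchet inequalities
$$(\Pr(E)+\Pr(F)-1)^+\le \Pr(E\cap F)\le\min\{\Pr(E),\Pr(F)\}.\tag{1}$$

## II. Compartmental Spreading Process Model

### A. Spreading Process Construction

Let $V$ be a finite set of nodes and $\mathcal C$ a finite set of compartments. The process $x(t)$, $t\ge t_0$, is a Markov chain on $\mathcal C^V$ with an arbitrary initial law. Node $i$ moves from $c$ to $c'\ne c$ at rate
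$$\delta_i^{c\to c'}+\sum_{j\in V}\sum_{\tilde c\in\mathcal C}\beta_{ij}^{\tilde c;\,c\to c'}\,\mathbf 1_{\{x_j(t)=\tilde c\}}.$$
The *internal* rates $\delta$ and *external* rates $\beta$ are finite non-negative constants. The graph, transition types and affector sets of [1] are encoded by setting the unused rates to zero.

Write $p_i^c(t)=\Pr(x_i(t)=c)$. By the forward equation, $p$ is continuously differentiable and
$$
\begin{aligned}
\dot p_i^c={}&\sum_{c',j,\tilde c}\Big[\beta_{ij}^{\tilde c;\,c'\to c}\Pr(x_i=c',x_j=\tilde c)-\beta_{ij}^{\tilde c;\,c\to c'}\Pr(x_i=c,x_j=\tilde c)\Big]\\
&+\sum_{c'}\Big[\delta_i^{c'\to c}\,p_i^{c'}-\delta_i^{c\to c'}\,p_i^c\Big].
\end{aligned}\tag{2}
$$
Here and below, $c'$ ranges over $\mathcal C\setminus\{c\}$.

### B. The Comparison Method

We first recall how bounds on (2) are usually justified. Nothing in this subsection is used in our proofs.

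1. One derives from (1) a system of differential inequalities for $(p,-p)$.
2. One checks that the vector field for $(u,-\ell)$ is quasimonotone.
3. One invokes the Kamke–Müller theorem. Its usual proof perturbs the inequalities to strict ones, excludes a first time of contact, and passes to a limit [11]. Alternatively, one controls the size of a possible violation by Gronwall's inequality.
4. One obtains $\ell\ge0$ and $u\le1$ by a second comparison or a boundary argument.

Lemma 1 below takes the place of steps 1 and 2. It puts the equations in a form that can be integrated one coordinate at a time, so steps 3 and 4 are not needed.

### C. Bounding Approximations

Call a pair $\ell,u\in\mathbb R^{V\times\mathcal C}$ *valid at time $t$* if $0\le\ell\le p(t)\le u\le1$.

For a given term of (2), consider the events
$$A=\{x_i(t)=c\},\qquad A'=\{x_i(t)=c'\},\qquad B=\{x_j(t)=\tilde c\}.$$
Note that $A$ and $A'$ are disjoint. We also use these letters to label coordinates, so that $u_A=u_i^c$, $\ell_B=\ell_j^{\tilde c}$, and so on. To the rate $r$ of the term we attach three numbers:

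| Row | $r$ | $L$ | $P$ | $U$ |
|---|---|---|---|---|
| 1 | $\beta_{ij}^{\tilde c;\,c'\to c}$ | $\ell_A+(\ell_{A'}+\ell_B-1)^+$ | $\Pr(A\cup(A'\cap B))$ | $\min\{1,\,u_A+u_B\}$ |
| 2 | $\beta_{ij}^{\tilde c;\,c\to c'}$ | $(\ell_A-u_B)^+$ | $\Pr(A\setminus B)$ | $\min\{u_A,\,1-\ell_B\}$ |
| 3 | $\delta_i^{c'\to c}$ | $\ell_A+\ell_{A'}$ | $\Pr(A\cup A')$ | $1$ |
| 4 | $\delta_i^{c\to c'}$ | $0$ | $0$ | $0$ |

Thus $P$ is the probability that node $i$ would be in compartment $c$ if the Poisson clock of that term were forced to ring at time $t$.

**Lemma 1 (Single Jump).** *If $(\ell,u)$ is valid at time $t$, then $0\le L\le P\le U\le1$ in every row.*

*Proof.* The inequalities $L\ge0$ and $U\le1$ can be read off the table. In row 1, $P=p_A+\Pr(A'\cap B)$, so (1) gives
$$L\le p_A+(p_{A'}+p_B-1)^+\le P\le\min\{1,\,p_A+p_B\}\le U.$$
In row 2, applying (1) to $A$ and the complement of $B$ gives
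$$L\le(p_A-p_B)^+\le P\le\min\{p_A,\,1-p_B\}\le U.$$
In row 3, $L\le p_A+p_{A'}=P\le1$. Row 4 is trivial. ∎

**Theorem 1 (Bounding System).** *For any process of Section II-A, the system*
$$
\begin{aligned}
\dot u_i^c={}&\sum_{c',j,\tilde c}\Big[\beta_{ij}^{\tilde c;\,c'\to c}\min\{1-u_i^c,\,u_j^{\tilde c}\}-\beta_{ij}^{\tilde c;\,c\to c'}(u_i^c+\ell_j^{\tilde c}-1)^+\Big]\\
&+\sum_{c'}\Big[\delta_i^{c'\to c}(1-u_i^c)-\delta_i^{c\to c'}u_i^c\Big],\\[4pt]
\dot\ell_i^c={}&\sum_{c',j,\tilde c}\Big[\beta_{ij}^{\tilde c;\,c'\to c}(\ell_i^{c'}+\ell_j^{\tilde c}-1)^+-\beta_{ij}^{\tilde c;\,c\to c'}\min\{\ell_i^c,\,u_j^{\tilde c}\}\Big]\\
&+\sum_{c'}\Big[\delta_i^{c'\to c}\ell_i^{c'}-\delta_i^{c\to c'}\ell_i^c\Big]
\end{aligned}\tag{3}
$$
*has a unique solution on $[t_0,\infty)$ for each initial value. If that value is valid at $t_0$, in particular if $\ell(t_0)=p(t_0)=u(t_0)$, then*
$$0\le\ell(t)\le p(t)\le u(t)\le1\qquad\text{for all }t\ge t_0.$$

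*Proof.* The right-hand side of (3) is globally Lipschitz, which gives existence and uniqueness.

For each coordinate $(i,c)$, the equations for $\ell_A$, $p_A$ and $u_A$ are sums over the same list of rates $r$. Let $R$ be the total of these rates, and put $D=\frac{d}{dt}+R$. In each equation, add $r$ times the variable being differentiated to the term with rate $r$. For all real arguments,
$$
\begin{aligned}
u_A+\min\{1-u_A,u_B\}&=\min\{1,u_A+u_B\},\\
u_A-(u_A+\ell_B-1)^+&=\min\{u_A,1-\ell_B\},\\
\ell_A-\min\{\ell_A,u_B\}&=(\ell_A-u_B)^+.
\end{aligned}
$$
Hence (2) and (3) are equivalent to
$$D\ell_A=\sum rL,\qquad Dp_A=\sum rP,\qquad Du_A=\sum rU.\tag{4}$$

Now modify (4): inside $L$ and $U$ only, clip $\ell$ coordinatewise to $[0,p(t)]$ and $u$ to $[p(t),1]$. The modified system for $(\ell,u)$ is continuous, and globally Lipschitz uniformly in $t$. Let $(\ell,u)$ be its solution with the given initial value. A clipped pair is always valid, so Lemma 1 gives, at all times,
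$$0\le D\ell_A\le Dp_A\le Du_A\le R=D1.$$

Each of the four gaps $g=\ell_A,\ p_A-\ell_A,\ u_A-p_A,\ 1-u_A$ therefore satisfies
$$\frac{d}{dt}\big(e^{Rt}g\big)=e^{Rt}Dg\ge0,\qquad g(t_0)\ge0,$$
and so stays non-negative. Thus $(\ell,u)$ is valid at all times. The clipping never changes it, so it is the solution of (3). ∎

**Remark 1 (Indices).** System (3) is [1, eq. (6)], with $\ell,u$ written for the lower and upper estimates and with the indices of two terms corrected. In the external inflow terms, [1] prints $\min\{1-u_i^c,u_j^{c}\}$ and $(\ell_i^{\tilde c}+\ell_j^{c}-1)^+$, and one summation index $c'$ appears as $s'$. These terms must estimate $\Pr(x_i=c',x_j=\tilde c)$, which dictates the indices in (3). The same indexing is used in the $SIR$ and $SIS$ examples of [1], and in [2]. Section III-A shows that both corrections are necessary.

**Remark 2 (An Alternate System).** The refined $SEIV$ system of [2, Theorem 2] replaces $1-u_i^c$ by $\min\{1-u_i^c,u_i^{c'}\}$ in the upper inflow terms. In rows 1 and 3 this changes $U$ to $\min\{U,u_A+u_{A'}\}$. Since $P\le p_A+p_{A'}$ in those rows, Lemma 1 still holds. Theorem 1 therefore holds for this system too, for every process of Section II-A and with the same proof.

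### D. Leveraging Correlations

Let $(3^*)$ be the system for $(\ell^*,u^*)$ obtained from (3) by replacing each of the two minima with the product of its arguments. This is [1, eq. (8)], with indices corrected as in Remark 1.

**Theorem 2 (Tighter Bounds).** *Suppose that for all $t\ge t_0$,*
$$\Pr(x_i=c,\,x_j=\tilde c)\le p_i^c\,p_j^{\tilde c}\quad\text{whenever }\beta_{ij}^{\tilde c;\,c\to c'}>0\text{ for some }c'.\tag{5}$$
*Start (3) and $(3^*)$ from the same valid initial value. Then $(3^*)$ has a unique solution on $[t_0,\infty)$, and at all times*
$$0\le\ell\le\ell^*\le p\le u^*\le u\le1.\tag{6}$$

*Proof.* Discard the terms with zero rate. System $(3^*)$ has the form (4), with entries $L^*,U^*$ given by the table evaluated at $(\ell^*,u^*)$, except that
$$U^*=1-(1-u_A^*)(1-u_B^*)\ \text{ in row 1},\qquad L^*=\ell_A^*(1-u_B^*)\ \text{ in row 2}.$$

We claim that (6) implies $L\le L^*\le P\le U^*\le U$. For the unchanged entries this follows from Lemma 1, since increasing $\ell$ and decreasing $u$ can only raise $L$ and lower $U$. For the two changed entries, (5) and $p_{A'}\le1-p_A$ give
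$$
\begin{aligned}
\text{row 1:}\quad&P\le1-(1-p_A)(1-p_B)\le U^*\le\min\{1,u_A^*+u_B^*\}\le U,\\
\text{row 2:}\quad&P\ge p_A(1-p_B)\ge L^*\ge(\ell_A^*-u_B^*)^+\ge L.
\end{aligned}
$$

Inside $L^*$ and $U^*$, clip $\ell^*$ to $[\ell(t),p(t)]$ and $u^*$ to $[p(t),u(t)]$. By Theorem 1, these are non-empty subintervals of $[0,1]$ in each coordinate, so the modified system is globally Lipschitz. By the claim, its solution satisfies
$$D\ell_A\le D\ell_A^*\le Dp_A\le Du_A^*\le Du_A.$$
The integrating factor $e^{Rt}$ gives (6) as before. The clipping is therefore inactive, and we have a global solution of $(3^*)$. It is unique because $(3^*)$ is locally Lipschitz. ∎

**Remark 3 (The Covariance Hypothesis).** In [1, Theorem 3], the covariance of $\mathbf 1_{\{x_i=c\}}$ and $\mathbf 1_{\{x_j=\tilde c\}}$ is assumed non-negative for all indices. These covariances sum to zero over $\tilde c$, so they all vanish and (5) holds. That theorem concludes that the largest gap between the bounds over a time interval is no greater for $(3^*)$ than for (3), which follows from (6). Its other assertion, [1, eq. (7)], is a rearrangement of the upper bound in (1).

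## III. Example Applications

### A. A Two-Node Process

Take $V=\{1,2\}$, $\mathcal C=\{S,E,I\}$ and $t_0=0$. Let $\beta_{12}^{I;\,S\to E}=1$ be the only non-zero rate, and start with $\ell=p=u$. All coordinates belonging to node 2 or to compartment $I$ are then constant.

If $x(0)=(S,I)$, then $p_1^E=1-e^{-t}$, and (3) gives $\ell_1^E=u_1^E=1-e^{-t}$. The printed upper term gives instead $\dot u_1^E=\min\{1-u_1^E,u_2^E\}$ with $u_2^E=0$. Hence $u_1^E=0<p_1^E$ for $t>0$.

If $x(0)=(I,E)$, no jump occurs, and (3) gives $\ell_1^E=p_1^E=u_1^E=0$. The printed lower term gives instead $\dot\ell_1^E=(\ell_1^I+\ell_2^E-1)^+=1$. Hence $\ell_1^E=t>p_1^E$ for $t>0$.

### B. $SIS$

Let $\mathcal C=\{S,I\}$, with infection rates $\beta_{ij}=\beta_{ij}^{I;\,S\to I}$, recovery rates $\delta_i=\delta_i^{I\to S}$, and no other transitions. For a deterministic initial state, the infection indicators of any two nodes are non-negatively correlated at all times [12], which is condition (5). Theorem 2 then shows that $y_i=u_i^{*I}$, the solution of
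$$\dot y_i=(1-y_i)\sum_j\beta_{ij}y_j-\delta_iy_i,\qquad y_i(t_0)=p_i^I(t_0),$$
satisfies $p_i^I\le y_i\le u_i^I$. This recovers the known mean-field upper bound [1], [4] without a comparison theorem.

## IV. Summary and Future Work

The bounds of [1] hold in continuous time because they survive each single jump, and because the dynamics combine these jumps with non-negative weights. The model enters the proof only through the four rows of Lemma 1. A natural next step is to look for similar tables for the joint probabilities of pairs of nodes, which would give the higher-order bounding systems suggested in [1].

## Appendix: The Comparison Lemma of [1]

In one dimension, [1, Lemma 1] assumes that $\underline f(\bar z,\underline z)\le f(z)\le\bar f(\bar z,\underline z)$ whenever $\underline z=z=\bar z$. It concludes that the solutions of $\dot{\underline z}=\underline f$, $\dot z=f$ and $\dot{\bar z}=\bar f$ from a common initial value satisfy $\underline z\le z\le\bar z$.

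The functions $\underline f=-1$, $f=0$ and $\bar f=\underline z-\bar z$ satisfy this hypothesis. Starting from $0$ at time $0$, the solutions are
$$\underline z=-t,\qquad z=0,\qquad\bar z=1-t-e^{-t},$$
so $\bar z<z$ for all $t>0$. Müller's condition [6] avoids this by imposing each inequality whenever the corresponding bound alone is attained. The proofs above use neither version.
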